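# Tree-based regularization with hidden ancestors: an exact criterion and a sharp threshold for disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Biological datasets are often collected from cell types or species that sit at the leaves of a tree, while their ancestors cannot be sampled. Tree-based regularization (TBR) learns latent variables from such environments by penalizing the number of predictor weights that change along the tree. Its existing guarantee requires that at most one weight changes per arc and that every environment, ancestors included, is fitted. In this paper, we remove both requirements. For any tree, any set of observed environments and any pattern of changes with values in general position, we give a necessary and sufficient condition for TBR to identify the latents up to permutation and scaling. The condition can be checked in polynomial time. Apart from one degenerate case, it remains exact when the tree is unknown. It also guarantees stable recovery by near-minimizers of the penalized population loss. For random changes, we find the sharp threshold for the number of environments on every tree whose hidden nodes branch. Disentanglement remains possible when every arc changes all but one of the $k$ weights. It then takes about $2k^3$ leaves of a balanced binary tree and about $k^4$ leaves of a caterpillar.

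## 1 Introduction

A learned feature is most useful to a scientist when it corresponds to a single quantity in the system being measured. Predictive accuracy does not ensure this, since an invertible mixture of the true features predicts equally well. Methods for *disentangled* representation learning therefore rely on additional structure, and identifiability theory describes when that structure is enough.

Our running example is that of Layne et al. (2024). Gene expression determines a few latent quantities, which in turn determine a phenotype. The effects of the latents vary between cell types, and the cell types are related by a differentiation tree. Layne et al. introduced TBR, which fits one encoder for all cell types and penalizes the number of effects that change along the tree. They proved that TBR disentangles if each arc changes at most one effect, each effect changes somewhere, and the model is correct at every node.

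Two gaps separate this result from the example. Several effects may change on one arc, a case that Layne et al. study in simulation and leave open in theory. Moreover, progenitor cells are usually unobserved. The learner can then move changes between arcs without altering any prediction, so the learned changes need not be a linear transformation of the true ones. This second gap also prevents a direct use of uniqueness results from sparse matrix factorization. We show by example that the guarantee can fail with hidden ancestors, even for one change per arc.

Our approach is to count how many groups of observed environments a set of changes distinguishes. This leads to four results.

1. We characterize the patterns of change under which TBR disentangles, for any sparsity and any set of observed environments (Theorem 3.6). The guarantee of Layne et al. is a special case.
2. If each effect takes at least three observed values, the same characterization holds when the tree is learned as well (Theorem 3.7).
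3. The guarantee extends from exact fits to the penalized loss, with a stability bound (Theorem 3.9).
4. For random changes, we determine the number of environments required, including its leading constant (Theorem 4.1). Layne et al. list the number of environments as an open direction.

## 2 Problem formulation

Let $\mathcal T=(\mathcal E,\mathcal A)$ be a finite tree of environments with root $0$ and $m=|\mathcal A|$ arcs. Data come from a nonempty set $\mathcal L\subseteq\mathcal E$ of $n$ *observed* environments. The others are *hidden*. An encoder $\Psi:\mathcal X\to\mathbb R^k$, with $k\ge2$, is shared by all environments. Environment $e$ predicts the target from $\Psi(x)$ with weights

$$w_e=w_0+\sum_{a\in\mathrm{path}(0,e)}\delta_a. \tag{1}$$

The mutation vectors $\delta_a$ form the rows of $\Delta\in\mathbb R^{\mathcal A\times k}$. We write

$$S_j=\{a:\Delta_{a,j}\ne0\},\qquad S_K=\bigcup_{j\in K}S_j\quad(K\subseteq[k]).$$

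The observed weights $w_e^\top$, $e\in\mathcal L$, form the rows of $W\in\mathbb R^{\mathcal L\times k}$. Its columns are $W_1,\dots,W_k$.

### 2.1 Tree-based regularization

A model consists of an encoder $\hat\Psi:\mathcal X\to\mathbb R^k$ and parameters $\hat w_0,\hat\Delta$. These define $\hat w_e$ and $\hat W$ as above. The population TBR loss is

$$\mathrm{Loss}_\lambda=\sum_{e\in\mathcal L}\mathbb E\big[(\hat w_e^\top\hat\Psi(X)-Y)^2\mid e\big]+\lambda\|\hat\Delta\|_0. \tag{2}$$

A model is an *exact fit* if $\hat W\hat\Psi(x)=W\Psi(x)$ for all $x\in\mathcal X$. It is *disentangled* if $\hat\Psi=\mathbf{DP}\Psi$ for an invertible diagonal matrix $\mathbf D$ and a permutation matrix $\mathbf P$. We say that **TBR disentangles** if every exact fit with the smallest value of $\|\hat\Delta\|_0$ is disentangled. We return to (2) itself in §3.4.

## 3 Identifiability with hidden environments

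A small example shows what hidden environments change. Let the root have a leaf child $C$ and a child $H$ with two leaves $A,B$. Observe only $A,B,C$, and take $k=2$ with

$$S_1=\{(H,A),(0,C)\},\qquad S_2=\{(H,B),(0,H)\}.$$

Every arc changes exactly one weight, and both weights change. For generic values, each column of $W$ has three distinct entries, so every disentangled exact fit has penalty at least $4$. However, $W_1$ and $W_2$ span $\mathbb R^3$ modulo constant vectors. Some invertible mixture of them therefore equals the indicators of $A$ and of $B$, up to constants, and has penalty $2$. Every minimizer is entangled.

We first record the usual linear identification step. We then determine when the penalty excludes all such mixtures.

### 3.1 Linear identification

**Assumption 3.1 (Data-generating process).** In each observed environment, $X$ has support $\mathcal X$ and $\mathbb E[Y\mid X,e]=w_e^\top\Psi(X)$.

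**Assumption 3.2 (Sufficient representation variability).** The vectors $\Psi(x)$, $x\in\mathcal X$, span $\mathbb R^k$.

**Proposition 3.3.** *Under Assumption 3.2, if $W$ has rank $k$, then every exact fit satisfies $\hat W=W\mathbf L$ and $\Psi=\mathbf L\hat\Psi$ for an invertible matrix $\mathbf L$.*

This step is standard (Roeder et al., 2021; Lachapelle et al., 2023; Layne et al., 2024), and Appendix A.1 recalls the argument. We will not need to assume that $W$ has rank $k$, because our criterion implies it.

### 3.2 Identification up to scaling and permutation

Deleting a set of arcs $F$ partitions $\mathcal L$ into *classes*: two observed environments share a class if the path between them avoids $F$. Define

$$\rho(F)=(\text{number of classes of }F)-1,\qquad \mathrm{cl}(F)=\{a:\rho(F\cup\{a\})=\rho(F)\}.$$

Put $r_j=\rho(S_j)$ and $r=\sum_jr_j$. Let $V_F\subseteq\mathbb R^{\mathcal L}$ be the space of vectors that are constant on each class of $F$. Thus $W_j\in V_{S_j}$.

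We say that $W$ is *in general position with respect to* a subspace $V$ containing the constants if the following holds for every $J\subseteq[k]$. Whenever some choice of the entries $\Delta_{a,j}$, $a\in S_j$, makes $(W_j)_{j\in J}$ linearly independent modulo $V$, the true entries do so too.

**Assumption 3.4 (General position).** $W$ is in general position with respect to every $V_F$.

This assumption excludes only the zeros of finitely many nonzero polynomials. It holds almost surely if the nonzero mutations have a joint density. In the setting of Layne et al., it holds for all nonzero values (Appendix A.6).

For $i\in[k]$ and $K\subseteq[k]\setminus\{i\}$, define the *surplus*

$$\sigma_i(K)=\rho(S_i\cup S_K)-\rho(S_i)-|K|.$$

**Definition 3.5 (Separated perturbations).** The supports $S_1,\dots,S_k$ are *separated* if, for every $i$ and every nonempty $K\subseteq[k]\setminus\{i\}$, one of the following holds:

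- **(a)** $\sigma_i(K)\ge1$;
- **(b)** $\sigma_i(K)=0$, $r_j=1$ for all $j\in K$, and $\mathrm{cl}(S_i\cup S_K)=\bigcup_{j\in K\cup\{i\}}\mathrm{cl}(S_j)$.

They are *strictly separated* if (a) always holds.

Strict separation says that, starting from the classes of any one latent, any $t$ other latents create at least $t+1$ further classes. Alternative (b) concerns only latents whose weights can be explained by a single mutation.

**Theorem 3.6 (Exact criterion for disentanglement).** *Suppose Assumptions 3.1, 3.2 and 3.4 hold. Then TBR disentangles if and only if the supports are separated. In that case, the smallest penalty of an exact fit is $r$. Separation can be decided in time polynomial in $m$ and $k$.*

The proof is in Appendix A.1.

**Proof sketch.** TBR fails exactly when some mixture involving $W_i$ can be explained with at most $r_i$ mutations. Such a mixture gives a linear dependence among columns of $W$ modulo a space $V_F$ with $\rho(F)\le r_i$. Rado's theorem turns a minimal dependence into a set $K$ with $\sigma_i(K)\le0$, wherever the learner has placed $F$. Conversely, given such a set, we use its columns to move a mutation of latent $i$ to another arc at no extra cost. The only obstruction to producing a mixture is alternative (b).

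When all environments are observed, $\rho(F)=|F|$, $\mathrm{cl}(F)=F$ and $r=\|\Delta\|_0$. Nonempty disjoint supports are then separated, which recovers Proposition 3.7 of Layne et al. In the three-leaf example, $\sigma_1(\{2\})=-1$.

### 3.3 Identification without the tree

In applications, the tree is often an estimate. We therefore also let the learner choose any finite rooted tree whose nodes include $\mathcal L$. We say that *TBR with a learned tree disentangles* if every exact fit that minimizes $\|\hat\Delta\|_0$ over all such trees is disentangled.

**Theorem 3.7 (Unknown tree).** *Suppose Assumptions 3.1 and 3.2 hold. For almost all values of the nonzero mutations:*

1. *If the supports are strictly separated, then TBR with a learned tree disentangles.*
2. *If $r_j\ge2$ for all $j$, then TBR with a learned tree disentangles if and only if TBR with the true tree does.*

The proof is in Appendix A.2.

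### 3.4 Identification by the penalized loss

A minimizer of (2) could accept a small prediction error in exchange for fewer mutations. Uniqueness among exact fits does not exclude this, even for small $\lambda$, because products of matrices with fixed supports need not form a closed set (Le et al., 2023). We show that this does not happen for generic values.

**Assumption 3.8 (Overlap).** There are a probability measure $\nu$ and a constant $\kappa>0$ such that the law of $X$ in each observed environment is at least $\kappa\nu$. The matrix $\Sigma=\int\Psi\Psi^\top d\nu$ is finite and invertible, and $\mathbb E[Y^2\mid e]<\infty$ for $e\in\mathcal L$.

**Theorem 3.9 (Stability).** *Suppose Assumptions 3.1 and 3.8 hold and the supports are separated. For almost all values of $w_0$ and the nonzero mutations, there are $\lambda_0,C>0$ with the following property. If $0\le\xi<\lambda<\lambda_0$, then (2) attains its minimum over models with measurable encoders, and every model within $\xi$ of the minimum satisfies*

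$$\|\hat\Delta\|_0=r,\qquad \|\mathbf{DP}\hat\Psi-\Psi\|_{L^2(\nu)}\le C\sqrt\xi$$

*for some permutation-scaling matrix $\mathbf{DP}$. Under strict separation, the same holds with a learned tree.*

The proof is in Appendix A.3. Taking $\xi=0$, every global minimizer is disentangled $\nu$-almost everywhere.

## 4 The number of environments under random mutations

We now apply the criterion to the two mutation models simulated by Layne et al. In this section, every hidden node has at least two children. This includes all binary trees observed at their leaves.

**Mutation models.** Arcs choose their supports independently. In the *Bernoulli model*, each weight changes independently with probability $\theta\in(0,1)$. In the *$s$-sparse model*, each arc changes a uniformly random set of $s$ weights, where $1\le s\le k-1$, and we put $\theta=s/k$. Given the supports, the nonzero values have a joint density. We write $q=1-\theta$ and keep Assumptions 3.1 and 3.2.

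**The role of the tree.** The relevant quantity is the expected number of repeated values in a column of $W$,

$$\mu=\mathbb E[\,n-1-r_1\,].$$

It can be computed in one pass through the tree. Set $h_v=1$ for observed $v$ and $h_v=1-\prod_{c\text{ child of }v}(1-qh_c)$ for hidden $v$. Counting components by their top nodes gives $\mu=n-h_0-\theta\sum_{v\ne0}h_v$.

**Theorem 4.1 (Sharp threshold).** *Consider either model and fix $\varepsilon\in(0,1)$. In parts 1 and 2, let $k\to\infty$, with $\mathcal T,\mathcal L,\theta$ depending arbitrarily on $k$.*

1. *If $\mu\ge(1+\varepsilon)k$ and $m\theta\ge(1+\varepsilon)\log k$, then the supports are strictly separated with probability tending to one. Hence TBR disentangles, with the true tree or a learned tree.*
2. *If $\mu\le(1-\varepsilon)k$ or $m\theta\le(1-\varepsilon)\log k$, then the probability that TBR with the true tree disentangles tends to zero.*
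3. *There is an absolute constant $c_0>0$ such that, for every $k\ge2$ and $\mu\ge4k$, strict separation fails with probability at most $9k^2\exp(-c_0\theta\mu)$.*

**Corollary 4.2.** *In the $s$-sparse model, the threshold for the number $n$ of observed environments is as follows, up to a factor $1+o(1)$.*

| Observed environments | $s=1$ | $s=k-1$ |
|---|---|---|
| All nodes of any tree | $k\log k$ | $k^2$ |
| Leaves of a complete binary tree | $\frac12k\log k$ | $2k^3$ |
| Leaves of a binary caterpillar | $\frac12k\log k$ | $k^4$ |

Here a caterpillar is a rooted binary tree in which every internal node has a leaf child. Both proofs are in Appendix A.4.

**Proof sketch.** Every latent must mutate somewhere, and every column must have at least $k-1$ repeated values. These requirements give part 2. For part 1, we show that the number of repeated values concentrates at the scale of $\mu$, which may be far smaller than $n$. We then bound the probability that $\sigma_i(K)\le0$. Small sets $K$ in the sparsest regime need the additional fact that $|\mathrm{cl}(F)|\le2\rho(F)$.

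**Fixed latent dimension.** On a complete binary tree observed at its leaves, $\mu\ge nq^2/2$. By part 3, the failure probability decays exponentially in $n$ for every fixed $k$ and $1\le s\le k-1$. For $s=0$ or $s=k$, we have $\sigma_i(K)=-|K|$, so TBR fails. Thus $1\le s\le k-1$ is the full range in which the $L_0$ objective succeeds on large balanced trees.

## 5 Related work

Many identifiability results use changes in the distribution of the latents, including mechanism sparsity (Lachapelle et al., 2022, 2026) and recent work with few interventional environments (Lee et al., 2026). Here the information comes from changes in the predictor of a target. Three lines of work are closest.

**Sparse predictors.** The model and objective are due to Layne et al. (2024). Lachapelle et al. (2023) obtain disentanglement from infinitely many tasks whose weight vectors are themselves sparse. In both proofs, the sparse vectors are identified up to a common linear map before sparsity is used. Hidden ancestors remove that property. We reuse their device of extracting a permutation from an invertible matrix, which appears in Lachapelle et al. (2022).

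**Sparsest bases.** With all nodes observed, our problem is complete dictionary learning. Spielman et al. (2012) prove uniqueness for random sparse coefficients and note the coverage obstruction behind the logarithmic term in Theorem 4.1. Cohen and Gillis (2019) give deterministic guarantees from $O(k^3/(k-s)^2)$ well-spread samples. Zheng et al. (2022) give sufficient support conditions for sparse mixing matrices.

The closest antecedent of our criterion is the work of Hoffman and McCormick (1984), continued by Chang and McCormick (1992). They compute a sparsest equivalent matrix by bipartite matching under a no-cancellation hypothesis. Assumption 3.4 adapts that hypothesis, and the fully observed case of Theorem 3.6 is a uniqueness counterpart of their result. Reducing to one column at a time is the usual greedy argument for sparsest bases (Coleman and Pothen, 1986). Our setting differs in that the coefficients being counted are themselves undetermined by the data.

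**Shifts on phylogenies.** Bastide et al. (2017) describe which placements of shifts are indistinguishable for a single trait observed at the leaves. They relate parsimonious placements to partitions of the leaves, which underlies our use of $\rho$. For one latent, the random partition in §4 is the random cluster model studied by Mossel and Steel (2004). We consider $k$ traits seen only through an unknown mixture.

## 6 Conclusion

We characterized when TBR disentangles, for arbitrary mutation supports and arbitrary hidden environments. One change per arc is neither necessary nor, with hidden ancestors, sufficient. The criterion also yields guarantees for a learned tree and for the penalized loss, and it shows how the shape of the tree determines the number of environments needed.

Our results concern the population $L_0$ objective with known latent dimension. They do not provide an efficient optimizer or cover the $L_1$ surrogate used in practice, and the constants in Theorem 3.9 depend on the true model. These are natural directions for further work.

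## References

- P. Bastide, M. Mariadassou and S. Robin (2017). Detection of adaptive shifts on phylogenies by using shifted stochastic processes on a tree. *JRSS B*. arXiv:1508.00225.
- J. van den Berg and H. Kesten (1985). Inequalities with applications to percolation and reliability. *J. Appl. Probab.*
- J. Bochnak, M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.
- S. F. Chang and S. T. McCormick (1992). A hierarchical algorithm for making sparse matrices sparser. *Math. Program.*
- J. E. Cohen and N. Gillis (2019). Identifiability of complete dictionary learning. *SIAM J. Math. Data Sci.* arXiv:1808.08765.
- T. F. Coleman and A. Pothen (1986). The null space problem I. Complexity. *SIAM J. Algebraic Discrete Methods*.
- J. Edmonds (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- A. J. Hoffman and S. T. McCormick (1984). A fast algorithm that makes matrices optimally sparse. In *Progress in Combinatorial Optimization*.
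- S. Lachapelle et al. (2022). Disentanglement via mechanism sparsity regularization: a new principle for nonlinear ICA. *CLeaR*.
- S. Lachapelle et al. (2023). Synergies between disentanglement and sparsity: generalization and identifiability in multi-task learning. *ICML*.
- S. Lachapelle et al. (2026). Nonparametric partial disentanglement via mechanism sparsity: sparse actions, interventions and sparse temporal dependencies. *JMLR* 27(71).
- E. Layne, J. Hartford, S. Lachapelle, M. Blanchette and D. Sridhar (2024). Sparsity regularization via tree-structured environments for disentangled representations. arXiv:2405.20482; published in *TMLR*, 2025. Our comparisons and numbering refer to the arXiv version.
- Q.-T. Le, E. Riccietti and R. Gribonval (2023). Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. *SIAM J. Matrix Anal. Appl.*
- I. Lee, T. Jin and B. Aragam (2026). Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796.
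- E. Mossel and M. Steel (2004). A phase transition for a random cluster model on phylogenetic trees. *Math. Biosci.*
- R. Rado (1942). A theorem on independence relations. *Quart. J. Math.*
- G. Roeder, L. Metz and D. P. Kingma (2021). On linear identifiability of learned representations. *ICML*.
- D. Spielman, H. Wang and J. Wright (2012). Exact recovery of sparsely-used dictionaries. *COLT*.
- Y. Zheng, I. Ng and K. Zhang (2022). On the identifiability of nonlinear ICA: sparsity and beyond. *NeurIPS*.

## A Appendix

Lemmas 1–4 are stated and proved in Appendix A.5.

### A.1 Proofs of Proposition 3.3 and Theorem 3.6

**Proof of Proposition 3.3.** By Assumption 3.2, an exact fit satisfies $\mathrm{col}\,W\subseteq\mathrm{col}\,\hat W$. Since $W$ has rank $k$ and $\hat W$ has $k$ columns, $\hat W=W\mathbf L$ with $\mathbf L$ invertible. Cancelling $W$ gives $\Psi=\mathbf L\hat\Psi$. ∎

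**Proof of Theorem 3.6.** Let $u_a\in\mathbb R^{\mathcal L}$ be the indicator of the observed environments below arc $a$. Then

$$W_j=w_{0,j}\mathbf 1+\sum_{a\in S_j}\Delta_{a,j}u_a.$$

A weight that changes only on $F$ can take an arbitrary value on each component of $\mathcal T-F$. Hence

$$V_F=\mathrm{span}(\mathbf 1,\ u_a:a\in F),\qquad \dim V_F=\rho(F)+1,\qquad a\in\mathrm{cl}(F)\iff u_a\in V_F.$$

In particular, $\rho$ is the rank function of the vectors $u_a$ modulo constants.

Let $\mathcal V=\{V_F:F\subseteq\mathcal A\}$, and define

$$c(f)=\min\{\dim V-1:\ f\in V\in\mathcal V\}. \tag{3}$$

Extracting a basis from $F$ shows that $c(f)$ is the least number of mutations that produce the column $f$. The smallest penalty compatible with $\hat W$ is therefore $\sum_jc(\hat W_j)$. By Lemma 1, $c(W_j)=r_j$. So the true encoder belongs to an exact fit with penalty $r$.

We show that disentanglement and separation are both equivalent to the following property.

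> **(E)** If $v\in\mathbb R^k$ has at least two nonzero entries and $v_i\ne0$, then $c(Wv)>r_i$.

Write $\mathbf e_1,\dots,\mathbf e_k$ for the standard basis of $\mathbb R^k$.

**Step 1: (E) implies disentanglement.** First, every $r_j\ge1$. Otherwise $W_j$ is constant, and $\mathbf e_i+\mathbf e_j$ violates (E) for any $i\ne j$. Next, if $Wv=0$ with $v\ne0$, then (E) forces $v$ to be a multiple of some $\mathbf e_j$, which gives $r_j=0$. Thus $W$ has rank $k$.

Let $\mathbf L$ be invertible. A nonzero term of its determinant gives a permutation $\pi$ with $\mathbf L_{\pi(j),j}\ne0$ for all $j$. By (E), $c(W\mathbf L_{:,j})\ge r_{\pi(j)}$, with equality only if column $j$ has one nonzero entry. Therefore

$$\sum_jc(W\mathbf L_{:,j})\ge r,\quad\text{with equality only if $\mathbf L$ is a permutation-scaling matrix.} \tag{4}$$

By Proposition 3.3, TBR disentangles and the minimum penalty is $r$.

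**Step 2: disentanglement implies (E).** Suppose $(i,v)$ violates (E). Let $\mathbf L$ be the identity with column $i$ replaced by $v$. The encoder $\mathbf L^{-1}\Psi$ with weights $W\mathbf L$ gives an exact fit of penalty at most $r$. It is entangled by Assumption 3.2. By the same assumption, every disentangled exact fit has $\hat W=W(\mathbf{DP})^{-1}$, and so has penalty at least $r$. Hence some minimizer is entangled.

**Step 3: the structure of a violation.** Suppose $\sigma_i(K)\ge0$ for all $K\subseteq[k]\setminus\{i\}$, and suppose $(i,v)$ violates (E). Choose $V\in\mathcal V$ with $Wv\in V$ and $\dim V\le r_i+1$. We claim that there is a nonempty $K\not\ni i$ such that, with $J=K\cup\{i\}$,

$$\sigma_i(K)=0,\qquad \dim V=r_i+1,\qquad V\subseteq V_{S_J},\qquad W_j\notin V\ \text{ for all }j\in J. \tag{5}$$

Since $v_i\neq0$, there is an inclusion-minimal $K\subseteq[k]\setminus\{i\}$ with $W_i\in V+\mathrm{span}(W_j:j\in K)$.

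If $K$ were empty, Lemma 1 would give $V_{S_i}\subseteq V$, and so $V=V_{S_i}$ by dimension. Then $\sum_{j\ne i}v_jW_j\in V_{S_i}$ would be a nontrivial dependence. This contradicts Lemma 1 and $\sigma_i\ge0$.

Thus $K\ne\emptyset$, and $(W_j)_{j\in J}$ is a minimal dependent family modulo $V$ with at least two members. In particular, none of its members lies in $V$. The inequality in Lemma 1 holds for every proper subset of $J$, so it must fail for $J$. Consequently,

$$r_i+1+|K|\le\dim V_{S_J}\le\dim(V+V_{S_J})\le\dim V+|K|\le r_i+1+|K|.$$

Equality holds throughout, which proves (5).

**Step 4: separation implies (E).** Suppose the supports are separated and (E) fails. Step 3 gives $i$, $K$ and $V=V_F$ satisfying (5), so alternative (b) holds for $(i,K)$.

The spaces $V_F$ and $V_{S_i}$ have equal dimension, and they differ because $W_i\notin V_F$. Hence some $a\in F$ lies outside $\mathrm{cl}(S_i)$. In particular, $u_a$ is not constant. By (5), $a\in\mathrm{cl}(S_J)$. By (b), $a\in\mathrm{cl}(S_j)$ for some $j\in K$ with $r_j=1$. Then

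$$W_j\in V_{S_j}=\mathrm{span}(\mathbf 1,u_a)\subseteq V_F,$$

contradicting (5).

**Step 5: (E) implies separation.** Fix $i$ and a nonempty $K\not\ni i$. If $Wv\in V_{S_i}$ for a nonzero $v$ supported on $K$, then $\mathbf e_i+v$ violates (E). So $(W_j)_{j\in K}$ is independent modulo $V_{S_i}$, and $\sigma_i(K)\ge0$.

Suppose $\sigma_i(K)=0$. Then

$$V_{S_i\cup S_K}=V_{S_i}\oplus\mathrm{span}(W_j:j\in K).$$

Take any $a\in\mathrm{cl}(S_i\cup S_K)\setminus\mathrm{cl}(S_i)$. Write $u_a=f+Wv$, where $f\in V_{S_i}$ and $v\ne0$ is supported on $K$.

We claim that $f$ is constant. Choose $B\subseteq S_i$ such that $\mathbf 1$ and $(u_b)_{b\in B}$ form a basis of $V_{S_i}$. Since $c(W_i)=r_i=|B|$, the vector $W_i$ has a nonzero coefficient on every $u_b$. If $f$ has a nonzero coefficient on some $u_b$, choose $\tau\ne0$ so that this coefficient vanishes in $W_i-\tau f$. Then

$$W(\mathbf e_i+\tau v)=W_i-\tau f+\tau u_a\in V_{(B\setminus\{b\})\cup\{a\}}.$$

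This vector has cost at most $r_i$, contrary to (E). The claim follows.

Hence $c(Wv)\le1$. All $r_j\ge1$ by Step 1, so (E) forces $v$ to be a multiple of $\mathbf e_j$ for some $j\in K$. It follows that $r_j=1$ and $a\in\mathrm{cl}(S_j)$.

Let $K_1=\{j\in K:r_j=1\}$. We have shown that

$$\mathrm{cl}(S_i\cup S_K)=\mathrm{cl}(S_i)\cup\bigcup_{j\in K_1}\mathrm{cl}(S_j).$$

Taking ranks gives $r_i+|K|\le r_i+|K_1|$. So $K_1=K$, and (b) holds.

**Step 6: deciding separation.** Fix $i$. By Rado's theorem, $\sigma_i\ge0$ holds if and only if one can choose $a_j\in S_j$ for all $j\ne i$ with the $u_{a_j}$ independent modulo $V_{S_i}$. This is a matroid intersection problem, solvable in polynomial time (Edmonds, 1970). If it has no solution, separation fails.

Otherwise, call $K$ *tight* if $\sigma_i(K)=0$. An index $j$ belongs to a tight set exactly when the same problem becomes infeasible after listing $S_j$ twice. Since $\sigma_i$ is submodular and nonnegative, unions of tight sets are tight. We can therefore compute the largest tight set $K^*$.

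It suffices to test (b) on $K^*$, if this set is nonempty. To see this, suppose (b) holds there, let $K\subseteq K^*$ be tight, and take $a\in\mathrm{cl}(S_i\cup S_K)\setminus\mathrm{cl}(S_i)$. Then $V_{S_j}=\mathrm{span}(\mathbf 1,u_a)$ for some $j\in K^*$. If $j\notin K$, we would have $\sigma_i(K\cup\{j\})=-1$. So $j\in K$, and (b) holds for $K$. ∎

### A.2 Proof of Theorem 3.7

For each partition of $\mathcal L$, take the space of vectors constant on its blocks. Let $\mathcal V^*\supseteq\mathcal V$ be this finite family. For almost all values, $W$ is in general position with respect to all its members.

Define $c^*$ by (3) with $\mathcal V^*$ in place of $\mathcal V$. Lemma 1 gives $c^*(W_j)=r_j$. On any tree, $t$ mutations produce at most $t+1$ distinct values. Therefore every model satisfies $\|\hat\Delta\|_0\ge\sum_jc^*(\hat W_j)$.

Step 3 of Appendix A.1 uses only Lemma 1 and dimensions, so it applies to $\mathcal V^*$. Under strict separation, (5) is impossible, and (E) holds for $c^*$. Step 1 then shows that $W$ has rank $k$ and that (4) holds for $c^*$. By Proposition 3.3, every exact fit on any tree has penalty at least $r$, with equality only if it is disentangled. The true tree attains $r$. This proves part 1.

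If all $r_j\ge2$, separation and strict separation coincide. When they hold, both versions of TBR disentangle. When they fail, Steps 5 and 2 give an entangled exact fit on the true tree with penalty at most $r$. Every disentangled exact fit on any tree has penalty at least $\sum_jc^*(W_j)=r$. So both versions fail. ∎

### A.3 Proof of Theorem 3.9

We use $\mathcal V$ and $c$. For a learned tree, replace them by $\mathcal V^*$ and $c^*$ throughout. In general position, (E) and (4) hold, and

$$\mathrm{col}\,W\cap V_{S_j}=\mathbb RW_j. \tag{6}$$

Indeed, suppose $Wv\in V_{S_j}$ with $v\notin\mathbb R\mathbf e_j$. After adding a multiple of $\mathbf e_j$, we have $v_j\ne0$, and $(j,v)$ violates (E).

**Excluding limits of other patterns.** Identify a $k$-dimensional subspace with its orthogonal projection. Let $\Pi$ be the projection onto $\mathrm{col}\,W$. A *pattern* is a tuple $\mathbf V=(V_1,\dots,V_k)\in\mathcal V^k$ with $\sum_j(\dim V_j-1)\le r$. Let $G_{\mathbf V}$ be the set of $k$-dimensional subspaces that have a basis $f_j\in V_j$.

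We use two facts about semialgebraic sets (Bochnak et al., 1998, §2.8). Semialgebraic maps do not increase dimension, and injective ones preserve it. Also, a nonempty semialgebraic set $G$ satisfies $\dim(\overline G\setminus G)<\dim G$.

The set $G_{\mathbf V}$ is a semialgebraic image of an open subset of the product of projective spaces $\prod_j\mathbb P(V_j)$. So it has dimension at most $r$. The finite union

$$N=\bigcup_{\mathbf V}\big(\overline{G_{\mathbf V}}\setminus G_{\mathbf V}\big)$$

therefore has dimension less than $r$.

The tuples $(\mathbb RW_1,\dots,\mathbb RW_k)$ in general position form a semialgebraic subset of full measure in $\prod_j\mathbb P(V_{S_j})$, which has dimension $r$. By (6), the map from these tuples to $\Pi$ is injective. Hence the preimage of $N$ is null. The map from $w_0$ and the mutation values to $W\in\prod_jV_{S_j}$ is linear and onto. Thus $\Pi\notin N$ for almost all values. Fix such values in general position.

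Since there are finitely many patterns, there is $\gamma>0$ such that $\mathrm{dist}(\Pi,G_{\mathbf V})<\gamma$ implies $\Pi\in G_{\mathbf V}$. In that case, some invertible $\mathbf L$ has $W\mathbf L_{:,j}\in V_j$ for all $j$. By (4), $\mathbf L$ is a permutation-scaling matrix. After reordering, $W_j\in V_j$, so $V_{S_j}\subseteq V_j$ by Lemma 1. Comparing dimensions yields

$$\mathrm{dist}(\Pi,G_{\mathbf V})<\gamma\ \Longrightarrow\ \mathbf V\text{ is a permutation of }(V_{S_1},\dots,V_{S_k}). \tag{7}$$

**Models with small error.** Consider a model with $\|\hat\Delta\|_0\le r$ and excess risk

$$\eta^2=\sum_{e\in\mathcal L}\mathbb E\big[(\hat w_e^\top\hat\Psi(X)-w_e^\top\Psi(X))^2\mid e\big].$$

Implied constants below depend only on the true model. Assumption 3.8 gives $\|\hat W\hat\Psi-W\Psi\|_{L^2(\nu)}\le\eta/\sqrt\kappa$. If $\hat\Pi$ projects onto $\mathrm{col}\,\hat W$, then

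$$\|(I-\hat\Pi)W\Sigma^{1/2}\|_F\le\eta/\sqrt\kappa,\qquad\text{so}\qquad\|(I-\hat\Pi)\Pi\|_F=O(\eta).$$

For small $\eta$, this forces $\hat W$ to have rank $k$. Then $\|\hat\Pi-\Pi\|_F=\sqrt2\,\|(I-\hat\Pi)\Pi\|_F=O(\eta)$.

The column supports of $\hat\Delta$ define a pattern $\mathbf V$ with $\hat\Pi\in G_{\mathbf V}$. For small $\eta$, (7) gives $\|\hat\Delta\|_0=r$ and, after permuting the learned latents, $\hat W_j\in V_{S_j}$.

Rescale the learned latents so that $\|\hat W_j\|=\|W_j\|$. Then $(I-\Pi)\hat W_j=(\hat\Pi-\Pi)\hat W_j=O(\eta)$. By (6), the kernel of $I-\Pi$ on $V_{S_j}$ is $\mathbb RW_j$. After sign changes, we therefore have $\|\hat W-W\|=O(\eta)$. For small $\eta$, the least singular value of $\hat W$ is bounded away from zero. The identity

$$\hat W(\hat\Psi-\Psi)=(\hat W\hat\Psi-W\Psi)+(W-\hat W)\Psi$$

now gives $\|\hat\Psi-\Psi\|_{L^2(\nu)}\le C\eta$. Choose $\eta_0>0$ so that all these conclusions hold for $\eta\le\eta_0$.

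**Near-minimizers.** Up to an additive constant, the loss is $\eta^2+\lambda\|\hat\Delta\|_0$, and the value $\lambda r$ is attained. Set $\lambda_0=\eta_0^2/(r+1)$. A model within $\xi<\lambda$ of the infimum satisfies

$$\eta^2+\lambda\|\hat\Delta\|_0\le\lambda r+\xi<\lambda(r+1)<\eta_0^2.$$

Thus $\|\hat\Delta\|_0\le r$ and $\eta<\eta_0$. By the preceding argument, $\|\hat\Delta\|_0=r$, and hence $\eta^2\le\xi$. This proves the bound and shows that the infimum equals $\lambda r$. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** Put $d_i=n-1-r_i$, so that $\mathbb Ed_i=\mu$. Since $\rho(\mathcal A)=n-1$, Lemma 2 gives

$$\mu\le n-1\le m\le2(n-1).$$

Fix $i$ and $K\not\ni i$ with $|K|=t\ge1$. In both models, arcs belong to $S_K$ independently with probability at least $1-q^t$. Given $S_i$, the arcs outside $S_i$ belong to $S_K$ independently with a probability in $[1-q^t,\,2t\theta]$. In the $s$-sparse model, this holds because such an arc chooses a uniform $s$-subset of $[k]\setminus\{i\}$.

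Given $S_i$, choose $d_i$ arcs whose vectors $u_a$ are independent modulo $V_{S_i}$. These arcs lie outside $S_i$. If $\sigma_i(K)\le0$, then $S_K$ contains at most $t$ of them. With $x_i=\theta d_i$, Lemma 3 gives

$$\Pr(\sigma_i(K)\le0\mid S_i)\le\big(\mathrm e\,x_i\,\mathrm e^{-x_i(1-t/d_i)}\big)^t\qquad\text{if }x_i\ge1. \tag{8}$$

**Part 3.** We take $c_0\le1/8$, so we may assume $8k^2\mathrm e^{-\theta\mu/8}<1$. By Lemma 4, all $d_i\ge\mu/2\ge2k$, except with probability $k\mathrm e^{-c_{1/2}\mu}$. For such $d_i$, we have $x_i\ge\theta\mu/2\ge1$, and the base in (8) is at most

$$\mathrm e\,x_i\mathrm e^{-x_i/2}\le4\mathrm e^{-x_i/4}\le4\mathrm e^{-\theta\mu/8}.$$

Summing over $i$ and $K$ gives at most $k\sum_{t\ge1}(4k\mathrm e^{-\theta\mu/8})^t\le8k^2\mathrm e^{-\theta\mu/8}$. The claim follows with $c_0=\min(c_{1/2},1/8)$.

**Part 1.** All estimates below hold for $k$ large in terms of $\varepsilon$ alone. By Lemma 4, with probability $1-o(1)$, every $i$ satisfies

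$$d_i\ge(1-\varepsilon/4)\mu\ge(1+\varepsilon/2)k.$$

Then $1-t/d_i\ge\beta:=\varepsilon/3$. We apply conditional bounds only to sets $S_i$ with this property. Put $A=8/\beta$.

*Case 1: $\theta\mu\ge A\log k$.* Here $x_i\ge(6/\beta)\log k$, so (8) is at most $k^{-3t}$. Its sum over $i$ and $K$ is $O(1/k)$.

*Case 2: $\theta\mu<A\log k$.* Here $\theta\le A\log k/k$. Since $r_1\le|S_1|$, we have $\mu\ge n-1-m\theta\ge(n-1)(1-2\theta)$. Hence $m\le3\mu$, and

$$(1+\varepsilon)\log k\le m\theta\le3A\log k.$$

With probability $1-o(1)$,

$$|S_i|\le\log^2k\quad\text{and}\quad|S_i\cap S_j|\le2\qquad\text{for all }i\ne j. \tag{9}$$

The first bound follows from $\Pr(|S_i|\ge y)\le(\mathrm em\theta/y)^y$. The second fails with probability at most $k^2(m\theta^2)^3=O(\log^6k/k)$. We further restrict our conditional bounds to $|S_i|\le\log^2k$. Then $d_i\ge m/2-\log^2k$, so

$$\tfrac12\log k\le x_i\le3A\log k.$$

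*Large sets.* Let $t>k^{3/4}$. By (8), the union bound over sets $K$ of size $t$ is at most

$$\Big(\frac{\mathrm e^2k}{t}\,x_i\,\mathrm e^{-x_i(1-t/d_i)}\Big)^t.$$

For $t\le k/4$, the base is $O(k^{1/4-3/8}\log k)$. For $t>k/4$, it is $O(k^{-\beta/2}\log k)$. In both ranges it is eventually below $1/2$. The total over $i$ and $t$ is at most $k\sum_{t>k^{3/4}}2^{-t}=o(1)$.

*Small sets.* Let $t\le k^{3/4}$. Lemma 3, with $d=m\ge k$ and $D=23$, gives

$$\Pr(|S_K|\le23t)\le k^{-(1+\varepsilon/2)t}.$$

The sum over all these $K$ is $o(1)$. Together with (9), this shows that, with probability $1-o(1)$, all small sets $K$ and all $i\notin K$ satisfy $|S_K\setminus S_i|\ge21t$.

Suppose that in addition $\sigma_i(K)\le0$. Then there is $R\subseteq S_K\setminus S_i$ with $|R|=t$ and $S_K\subseteq\mathrm{cl}(S_i\cup R)$. So $S_K\setminus S_i$ contains $20t$ further arcs of $\mathrm{cl}(S_i\cup R)$. By Lemma 2, this closure has at most $2(|S_i|+t)\le4k^{3/4}$ arcs. Given $S_i$, the probability that such a set $R$ and such further arcs exist is at most

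$$\binom mt\binom{\lfloor4k^{3/4}\rfloor}{20t}(2t\theta)^{21t}
\le\Big[2\mathrm em\theta\,\big(\tfrac{2\mathrm e}{5}k^{3/4}\theta\big)^{20}\Big]^t\le k^{-4t}.$$

The last step holds because the bracket is $O(k^{-5}\log^{21}k)$. Summing over $i$ and $K$ gives $o(1)$. This proves strict separation, and Theorems 3.6 and 3.7 give disentanglement.

**Part 2.** Separation implies $d_1\ge\rho(S_{[k]})-r_1\ge k-1$. It also implies that no $S_j$ is empty.

If $\mu\le(1-\varepsilon)k$, apply Lemma 4 with $M=\sqrt k$. Then $d_1\le Z+\sqrt k$, where $\mathbb EZ\le\mu$ and $\mathrm{Var}\,Z=O(k^{3/2})$. Chebyshev's inequality gives $\Pr(d_1\ge k-1)=o(1)$.

Otherwise, $m\ge\mu>(1-\varepsilon)k$ and $m\theta\le(1-\varepsilon)\log k$, so $\theta\le\log k/k$. The expected number of empty supports is $kq^m\ge k^{\varepsilon-o(1)}$. Two given supports are both empty with probability at most $q^{2m}$, so the variance of this number is at most its mean. Hence some support is empty with probability $1-o(1)$. In both cases Theorem 3.6 applies. ∎

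**Proof of Corollary 4.2.** Let $s=1$. Then $\mu\ge(n-1)(1-2/k)$, so the threshold is determined by $m/k\sim\log k$. We have $m=n-1$ under full observation and $m=2n-2$ for the two binary trees.

Let $s=k-1$, so $q=1/k$. Now $m\theta\ge\mu/2$, and the threshold is determined by $\mu\sim k$. Under full observation, $\mu=(n-1)q$.

For the other two rows, two leaves at distance $\ell$ share a class with probability $q^\ell$. The variable $d_1$ is at most the number of pairs sharing a class. It is at least the number of such pairs in any fixed acyclic collection of pairs.

A complete binary tree has $n/2$ sibling pairs and at most $n2^{h-2}$ pairs at distance $2h$. Therefore

$$\frac{nq^2}2\le\mu\le\frac{nq^2}{2(1-2q^2)}.$$

In a caterpillar, consecutive leaves are at distance at most $3$. There is one pair at distance $2$, and there are at most $n$ pairs at each larger distance. Therefore

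$$(n-1)q^3\le\mu\le q^2+\frac{nq^3}{1-q}.$$

Substituting $q=1/k$ gives the table. ∎

### A.5 Useful lemmas

Rado's theorem (1942) states the following. Finite sets of vectors $(A_j)_{j\in J}$ admit linearly independent representatives $a_j\in A_j$ if and only if $\dim\mathrm{span}\bigcup_{j\in I}A_j\ge|I|$ for every $I\subseteq J$.

**Lemma 1 (Independence in general position).** *Let $W$ be in general position with respect to $V\ni\mathbf 1$. Then $(W_j)_{j\in J}$ is independent modulo $V$ if and only if*

$$\dim(V+V_{S_I})\ge\dim V+|I|\qquad\text{for all }I\subseteq J.$$

*In particular, $W_j\in V$ if and only if $V_{S_j}\subseteq V$.*

*Proof.* Necessity follows from $W_j\in V_{S_j}$. For sufficiency, Rado's theorem in $\mathbb R^{\mathcal L}/V$ gives arcs $a_j\in S_j$ whose vectors $u_{a_j}$ are independent modulo $V$. Setting $\Delta_{a_j,j}=1$ and all other entries to zero makes the columns independent modulo $V$. General position transfers this to the true values. ∎

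**Lemma 2 (Closures are small).** *If every hidden node has at least two children, then $|F|\le|\mathrm{cl}(F)|\le2\rho(F)$ for all $F$.*

*Proof.* Since $\rho(\mathrm{cl}(F))=\rho(F)$, it suffices to prove $|F|\le2\rho(F)$ for every $F$. Suppose $h$ of the $|F|+1$ components of $\mathcal T-F$ contain no observed node. A deepest node of such a component is hidden, and all its child arcs lie in $F$. So $2h\le|F|$, and $\rho(F)=|F|-h\ge|F|/2$. ∎

**Lemma 3 (A binomial bound).** *Let $D,t\ge1$ be integers, let $B\sim\mathrm{Bin}(d,p)$ with $p\ge1-q^t$, and suppose $x=d\theta\ge1$. Then*

$$\Pr(B\le Dt)\le\big(\mathrm e\,x^D\mathrm e^{-x(1-Dt/d)}\big)^t.$$

*Proof.* The bound is trivial if $Dt>d$. Otherwise, by monotonicity, take $p=1-q^t\le t\theta$. Then

$$\Pr(B\le Dt)\le q^{t(d-Dt)}\sum_{j\le Dt}\frac{(tx)^j}{j!}\le\mathrm e^{-tx(1-Dt/d)}x^{Dt}\mathrm e^t.\qquad∎$$

**Lemma 4 (Concentration of repeated values).** *Let each arc belong to $S_1$ independently with probability $\theta$, and let $d_1=n-1-\rho(S_1)$ have mean $\mu$. For every $M\ge1$, there is a sum $Z=\sum_lZ_l$ of independent nonnegative variables such that*

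$$Z\le d_1\le Z+\mu/M,\qquad\sum_l\mathbb EZ_l^2\le C_0M(\mu+M),$$

*where $C_0$ is absolute. Consequently, for each $\alpha\in(0,1)$ there is $c_\alpha>0$, depending only on $\alpha$, such that $\Pr(d_1\le(1-\alpha)\mu)\le\mathrm e^{-c_\alpha\mu}$ whenever $\mu\ge1$.*

*Proof.* For a connected subtree $P$, let $d_P$ be its number of observed nodes minus the number of components of $P-S_1$ that contain an observed node. Put $\mu_P=\mathbb Ed_P$. A single node has $d_P=0$, and a single arc has $d_P\le1$. If $P'$ and $P''$ share exactly one node, then

$$d_{P'}+d_{P''}\le d_{P'\cup P''}\le d_{P'}+d_{P''}+1. \tag{10}$$

Indeed, $d$ is additive if the shared node is observed. If it is hidden, gluing merges at most one pair of classes.

*Decomposition.* A *bundle* consists of a node, a nonempty set of its child arcs, and everything below those arcs. While the current tree has mean at least $M$, choose an inclusion-minimal bundle $P$ of it with $\mu_P\ge M$. Remove $P$, keeping its top node.

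The bundle $P$ is a single arc, or an arc joined to a smaller bundle, or two smaller bundles joined at their top node. By minimality and (10), $\mu_P\le2M+1\le3M$.

The process ends with $b$ removed bundles and a remainder of mean less than $M$. These pieces are deterministic and arc-disjoint. Let $Z_0,\dots,Z_b$ be their variables $d_P$, which are independent. By (10), $Z\le d_1\le Z+b$. Also $bM\le\mathbb EZ\le\mu$.

*Second moments.* Fix a piece $P$. Let $Q$ be the largest number of arc-disjoint paths in $P-S_1$, each joining two distinct observed nodes. We claim that $Q\le d_P\le2Q$.

Deleting one arc from each of these paths creates $Q$ additional classes, which gives the first inequality. For the second, any even set of nodes in a tree can be paired by arc-disjoint paths: take a pairing of minimum total length. So a class of size $z$ supplies $\lfloor z/2\rfloor\ge(z-1)/2$ paths.

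With $y=\lceil6M\rceil$, Markov's inequality gives $\Pr(Q\ge y)\le1/2$. The inequality of van den Berg and Kesten (1985) states that, for independent bits, the probability that increasing events occur on disjoint sets of bits is at most the product of their probabilities. Applied to the unmutated arcs, it gives $\Pr(Q\ge jy)\le2^{-j}$ for all integers $j\ge1$. Hence $\mathbb Ed_P^2\le C_0M^2$. Summing over at most $\mu/M+1$ pieces proves the moment bound.

*Lower tail.* Take $M=2/\alpha$, so that $\mathbb EZ\ge(1-\alpha/2)\mu$. The inequality $\mathrm e^{-z}\le1-z+z^2/2$ for $z\ge0$ and the exponential Markov inequality give

$$\Pr(Z\le\mathbb EZ-u)\le\exp\Big(-\frac{u^2}{2C_0M(\mu+M)}\Big).$$

Set $u=\alpha\mu/2$ and use $\mu+M\le(1+M)\mu$. ∎

### A.6 Remarks on §3

**The 1-sparse case needs no genericity.** Suppose $\mathcal L=\mathcal E$, and suppose the supports are nonempty and disjoint, as in Layne et al. (2024). The columns $(W_j)_{j\in J}$ are independent modulo $V_F$ exactly when the columns of the submatrix $\Delta_{\mathcal A\setminus F,\,J}$ are independent. With disjoint supports, this happens exactly when no $S_j$, $j\in J$, is contained in $F$. If some such $S_j$ is contained in $F$, no choice of values gives independence. Hence Assumption 3.4 holds for all nonzero values.

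Moreover, $\sigma_i(K)=\sum_{j\in K}(|S_j|-1)$. This is positive unless every $S_j$, $j\in K$, is a single arc, in which case (b) holds. Theorem 3.6 therefore contains the earlier guarantee with no exceptional set of parameters.
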